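# A Conditional Computational Threshold in the Number of Change Points for Recovering Sign-Stable Gaussian Graphical Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many change points a high dimensional Gaussian graphical model can have before its graph becomes computationally hard to recover. We observe $T$ independent centered Gaussian vectors on $p$ nodes. Their precision matrices have bounded eigenvalues and share a signed graph of degree at most $d$. An edge may vanish at times, but it keeps its sign and its time-averaged strength is at least $\theta$. The weights change at $K$ unknown times, with no condition on their spacing. For fixed $d$, exhaustive search recovers the graph for every $K$ from order $\theta^{-2}\log p$ observations, up to a power of $\log(2/\theta)$. We give an algorithm with cost quadratic in $p$ that needs only order $\theta^{-2}\log p$ observations when $K\le c\,\theta T$. Our main result is a converse for large $d$ and small $\theta$. When $K\ge C_d\,\theta T$, recovery is at least as hard as learning a noisy parity of size of order $d/\log d$, even if all eigenvalues lie in $[1/2,2]$. Under the standard hardness hypothesis for that problem, recovery then takes time $p^{\Omega(d/\log d)}$. A corresponding statistical query bound holds unconditionally. The same threshold governs the detection of a change in the graph itself. The hard instances have consecutive change points and changing variances, and we prove that both features are necessary.

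**Keywords:** Change point detection, Computational lower bounds, Gaussian graphical models, Noisy parity, Structure recovery

## 1. Introduction

A Gaussian graphical model (GGM) describes a network through the precision matrix $\boldsymbol\Omega=(\omega_{ab})$ of a Gaussian vector. Two nodes are joined when $\omega_{ab}\ne0$, that is, when they are dependent given all other nodes. For identically distributed observations with bounded eigenvalues, recovering a sparse graph is easy both statistically and computationally. At bounded degree, edges of strength $\theta$ require order $\theta^{-2}\log p$ observations (Wang et al. (2010)), and node-wise regression attains this order in polynomial time (Meinshausen and Bühlmann (2006); Ren et al. (2015)).

Real networks seldom keep the same weights for long. A regulatory link between two genes may switch on and off while always acting in the same direction. Links between stocks may appear only in turbulent periods, when the volatilities also move from day to day. In such cases one wants to know which links exist, and when this set changes, although the individual regimes are too short to be fitted.

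In this article we consider independent observations
$$\boldsymbol X^t\sim N(\mathbf 0,\boldsymbol\Omega_t^{-1}),\qquad t=1,\dots,T,\tag{1}$$
and call $t$ a change point if $\boldsymbol\Omega_{t+1}\neq\boldsymbol\Omega_t$. The matrices have eigenvalues in $[1/M,M]$ and share a graph of degree at most $d$. Each edge has a fixed sign and time-averaged strength at least $\theta$. Our objective is to find how large the number $K$ of change points can be if the graph is to be recovered efficiently.

Liu, Zhang and Liu (2021) combined change point inference and structure recovery for a single change point. They stressed the computational advantage of a node-wise method, and left multiple change points open because a search interval may then mix several regimes. Other work treats smooth variation (Zhou et al. (2010)) or long constant segments (Kolar and Xing (2012); Gibberd and Roy (2017); Kaul et al. (2020); Li et al. (2023); Yang et al. (2026)). The latter papers estimate each segment, which is a more detailed target than ours. A method that recovers edges of strength $\theta$ separately in each segment can handle at most order $\theta^2T/\log p$ segments.

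The closest setting to ours is that of Tran et al. (2017), who also measure edge strength by a time average. They recover a common graph by exhaustive search from known blocks of length greater than $3d$. The multi-task guarantees of Honorio et al. (2012) require known groups whose size grows with $\log p$. Zhang et al. (2020) pool small groups, under a condition that keeps the averaged covariance close to that of a common model. These results do not say whether frequent changes carry a computational price.

We show that they do, and we locate the threshold up to factors depending on $d$ and $M$.

1. If $K\le c\,\theta T/(d^3M^{21})$, a node-wise local search recovers the signed graph in time $(dM)^{O(1)}p^2T\log T$. For fixed $d$ and $M$, its sample size has the optimal order $\theta^{-2}\log p$ (Theorem 2).
2. If $d$ is large, $\theta$ is small and $K\ge C_d\,\theta T$, recovery is at least as hard as learning a sparse noisy parity, already for $M=2$ (Theorem 4). Under the usual hypothesis on that problem, it takes time $p^{\Omega(d/\log d)}$ (Corollary 5). Theorem 6 gives an unconditional statistical query bound.
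3. The obstacle is computational. An elementary search of cost $O(p^{2d+1}T)$ succeeds for every $K$ with nearly the same sample size (Proposition 3).
4. Both sides of the threshold carry over to detecting a change of the graph (Theorem 9).

Parities have been used to prove hardness for discrete graphical models with higher-order interactions or latent nodes (Bresler et al. (2014); Klivans and Meka (2017); Bresler et al. (2019)). For GGMs, the evidence of hardness known to us relies on ill-conditioning (Kelner et al. (2024)). Lower bounds for Gaussian mixtures, such as those of Diakonikolas et al. (2017), hide a direction and impose no common signed graph.

Our setting appears to leave no room for a parity. A single Gaussian has only pairwise interactions, and edges of fixed sign cannot cancel by changing sign. We nevertheless construct a mixture of well-conditioned Gaussians, with nonnegative precision entries, on $k$ groups of $O(\log k)$ nodes. All the groups are linked by edges, yet any $k-1$ of them are exactly independent. This construction is the main technical contribution.

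Section 2 describes the procedures, Section 3 states the assumptions and results, and Section 4 concludes. All proofs are in the appendix.

## 2. Methodology

Section 2.1 fixes notation. Section 2.2 gives two procedures for structure recovery, and Section 2.3 uses them to find changes of the graph.

### 2.1 Notations

Let $V=\{1,\dots,p\}$ with $p\ge2$, and write $\boldsymbol\Omega_t=(\omega^t_{ab})$ and $\boldsymbol\Sigma_t=\boldsymbol\Omega_t^{-1}$. We use $|\cdot|$ for Euclidean norm or cardinality, and $\|\cdot\|$ for the spectral norm. The time average of a sequence is $\langle z_t\rangle=T^{-1}\sum_tz_t$.

A signed graph is a symmetric matrix $\mathbf G=(g_{ab})$ with entries in $\{-1,0,1\}$ and zero diagonal. Its neighborhoods are $\mathrm{NE}_a=\{b:g_{ab}\ne0\}$. The letters $C$ and $c$, when used as constants, are positive and absolute unless subscripts show otherwise.

Running times include reading the data and count operations on real numbers. An elementary function, or a draw from one of finitely many fixed distributions, counts as one operation.

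### 2.2 Structure recovery

Put $s=\lceil3dM^4\rceil$ and $m=4s$. Form $\lfloor T/m\rfloor$ consecutive windows of length $m$. For a window $I$, let $\boldsymbol X_{I,a}\in\mathbb R^m$ hold the observations of node $a$. Let $\mathbf P_{I,S}$ project onto the orthogonal complement of the vectors $\boldsymbol X_{I,c}$, $c\in S$. For $|S|\le2s$ and $a,b\notin S$, possibly equal, define
$$\hat\sigma_{ab|S}=\frac1{\lfloor T/m\rfloor}\sum_I\frac{\boldsymbol X_{I,a}^\top\mathbf P_{I,S}\boldsymbol X_{I,b}}{m-|S|}.\tag{2}$$
This estimates $\sigma_{ab|S}=\langle\operatorname{Cov}(X^t_a,X^t_b\mid\boldsymbol X^t_S)\rangle$. The regression coefficients are refitted in each window, and only the set $S$ is shared. The window length does not depend on $p$ or $\theta$.

**Algorithm 1** Windowed node-wise search.

- **Input:** The data and $d,M,\theta$.
- **Step 1:** For each node $a$, take any $S_a\subseteq V\setminus\{a\}$ of size $\min(s,p-1)$.
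- **Step 2:** Repeat the following $\lceil2dM^2\log T\rceil$ times. Replace $S_a$ by a minimizer of $\hat\sigma_{aa|S}$ among $S_a$ and the subsets of $V\setminus\{a\}$ obtained from it by exchanging one element.
- **Step 3:** For $a\ne b$, let $S=(S_a\cup S_b)\setminus\{a,b\}$. Set $\hat g_{ab}=-\operatorname{sign}(\hat\sigma_{ab|S})$ if $|\hat\sigma_{ab|S}|>\theta/(2M^2)$, and $\hat g_{ab}=0$ otherwise.
- **Output:** $\hat{\mathbf G}=(\hat g_{ab})$.

The second procedure ignores the time order. For $A\subseteq V$ and distinct $a,b\in A$, let
$$\hat\kappa_{ab}(A)=\Big\langle(2\pi)^{-|A|/2}\int_{[-L,L]^A}u_au_b\cos(\boldsymbol u^\top\boldsymbol X_A^t)\,d\boldsymbol u\Big\rangle.\tag{3}$$
The integral has a closed form. Up to a constant factor, (3) estimates a mixed derivative at the origin of the time-averaged density.

**Algorithm 2** Exhaustive search.

- **Input:** The data, $d$, $L$ and $\vartheta=\theta M^{-d-1/2}/2$.
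- **Step 1:** For each node $a$, let $A$ and $B$ range over the subsets of $V\setminus\{a\}$ of size at most $d$. Accept $A$ if $|\hat\kappa_{ab}(\{a\}\cup A\cup B)|\le\vartheta$ for all $B$ and all $b\in B\setminus A$.
- **Step 2:** Take a smallest accepted set $A$ as the neighborhood of $a$. Give each $b\in A$ the sign of $\hat\kappa_{ab}(\{a\}\cup A)$.
- **Output:** The resulting signed graph, or the empty graph if these steps do not define one.

**Remark 1** *The exchange step adapts the replacement steps of Shalev-Shwartz et al. (2010). Conditioning on $S_a\cup S_b$ follows the double selection idea of Belloni et al. (2014); see also Ren et al. (2015). It makes the bias quadratic in the omitted edges, which is why we can allow $K/T$ of order $\theta$ instead of $\theta^2$. The search over two sets in Algorithm 2 follows Bresler et al. (2013). Removing heterogeneous coefficients by working near degenerate regressor values is familiar in econometrics (Graham and Powell (2012)).*

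### 2.3 Change point inference

A *structural change point* is a time at which the signed graph changes. To find such times, suppose that $T$ is a multiple of a block length $\Delta$, and run Algorithm 1 on each block $((i-1)\Delta,i\Delta]$.

Call the index $i$ confirmed if blocks $i$ and $i+1$ return the same graph. List the graphs of the confirmed indices in order. Whenever the graph of a confirmed index $i$ differs from that of the previous confirmed index, report a structural change point at $(i-1)\Delta$.

## 3. Theoretical results

Section 3.1 lists the assumptions. Section 3.2 gives the guarantees and the lower bounds.

### 3.1 Basic assumptions

Throughout, $d\ge1$, $M\ge1$, $\theta\in(0,1]$ and $\alpha\in(0,1/2]$.

- **Assumption 1** (Eigenvalues): The eigenvalues of every $\boldsymbol\Omega_t$ lie in $[1/M,M]$.
- **Assumption 2** (Stable signs): There is a signed graph $\mathbf G$ of degree at most $d$ such that $\omega_{ab}^t=g_{ab}|\omega^t_{ab}|$ for all $t$ and all $a\ne b$.
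- **Assumption 3** (Edge strength): $\langle|\omega_{ab}^t|\rangle\ge\theta$ whenever $g_{ab}\neq0$.
- **Assumption 4** (Amount of change): $\sum_{t<T}\min\{1,\|\boldsymbol\Sigma_{t+1}-\boldsymbol\Sigma_t\|\}\le K$.

Assumption 4 holds if there are at most $K$ change points. It also holds for gradual change of total variation at most $K$.

The conditional lower bound uses one hypothesis from learning theory. For $J\subseteq\{1,\dots,q\}$ with $|J|=k$, let $\mathcal D_J$ give mass $2^{-q}(1+\frac12\prod_{i\in J}y_i)$ to $\boldsymbol y\in\{\pm1\}^q$. Let $\mathcal D_0$ be the uniform law.

- **Hypothesis P** (Sparse noisy parity): There is $c_0>0$ such that the following holds for every sufficiently large fixed odd $k$. Given independent samples, no randomized algorithm running in time $O(q^{c_0k})$ can find $J$, or distinguish $\mathcal D_J$ from $\mathcal D_0$, with success probability at least $2/3$ in every case.

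This follows from the usual hypothesis for labeled examples with noise rate $1/4$. Indeed, for odd $k$, multiplying an example by its label gives a draw from $\mathcal D_J$. The known algorithms take time $q^{\Theta(k)}$; see Valiant (2015).

### 3.2 Main results

#### 3.2.1 Structure recovery

We begin with the efficient side of the threshold.

**Theorem 2** *Suppose that Assumptions 1–4 hold with*
$$T\ge Cd^4M^{30}\theta^{-2}\log(p/\alpha),\qquad K\le\frac{c\,\theta T}{d^3M^{21}}.\tag{4}$$
*Then Algorithm 1 returns $\mathbf G$ with probability at least $1-\alpha$. Its running time is at most $C(dM)^Cp^2T\log T$.*

The permitted frequency $K/T$ does not decrease with $p$. Without a limit on computation, no bound on $K$ is needed.

**Proposition 3** *Suppose that Assumptions 1–3 hold. Take $L^2=C_{d,M}\log(2/\theta)$ and*
$$T\ge C'_{d,M}\,\theta^{-2}\{\log(2/\theta)\}^{2d+3}\log(p/\alpha).$$
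*Then Algorithm 2 returns $\mathbf G$ with probability at least $1-\alpha$, in time $C_dp^{2d+1}T$.*

#### 3.2.2 Computational lower bounds

The next theorem is our main result. It uses no complexity hypothesis.

**Theorem 4** *There is an absolute constant $C_0$ such that, for every odd $k\ge3$, there are an integer $n\le C_0\log k$ and a number $\theta_k\in(0,1]$ with the following property. Let $q=\lfloor p/n\rfloor>k$ and*
$$d\ge nk-1,\quad M\ge2,\quad\theta\le\theta_k,\quad T\ge8\theta^{-2}\log p,\quad K\ge\lceil\theta T/\theta_k\rceil.\tag{5}$$
*Suppose that an algorithm recovers the edge set with probability at least $3/4$ on every sequence that satisfies Assumptions 1–3 and has at most $K$ change points. Then one call to this algorithm, together with $O_k(p^2+pT)$ further operations, finds $J$ from at most $T$ samples of $\mathcal D_J$ with probability at least $2/3$.*

For a given $d$, take the largest odd $k$ with $C_0k\log k\le d$. Then $k$ is of order $d/\log d$, and we obtain the following consequence.

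**Corollary 5** *Assume Hypothesis P. There is $c_1>0$ such that, for every sufficiently large $d$, there is $C_d$ with the following property. Fix $M\ge2$ and $\theta\le1/C_d$. Whatever sample size $T\ge8\theta^{-2}\log p$ it requests, no algorithm running in time $O(p^{c_1d/\log d})$ recovers the graph with probability at least $3/4$ on all sequences that satisfy Assumptions 1–3 and have at most $\lceil C_d\theta T\rceil$ change points.*

Thus, for fixed large $d$ and small $\theta$, the exponent of $p$ moves from at most $2$ to at least order $d/\log d$ as $K/(\theta T)$ passes between two constants. Order $\log p$ observations suffice on both sides. By Proposition 3, the larger exponent is optimal up to a factor of order $\log d$.

The instances of Theorem 4 also give unconditional bounds. Its proof constructs laws $\mathbb P_J$ and $\mathbb P_0$ of the data, with distinct graphs $\mathbf G_J$ and $\mathbf G_0$. Each law is a mixture of models (1). With probability at least $1-p^{-2}$, the underlying sequence satisfies Assumptions 1–3 and has at most $K$ change points.

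A *statistical query of order $l$ and tolerance $\tau$* (Kearns (1998)) names a $[-1,1]$-valued function of at most $l$ observations. An oracle returns its expectation with error at most $\tau$.

**Theorem 6** *Let the parameters be as in Theorem 4.*

*(a) Any $k-1$ columns of the $T\times p$ data matrix have the same joint law under $\mathbb P_J$ as under $\mathbb P_0$.*

*(b) Consider a randomized adaptive algorithm that uses queries of order $l$ and tolerance $\tau$. If it returns $\mathbf G_J$ with probability at least $3/4$ for every $J$ and every valid oracle, its worst-case number of queries is at least $\frac12\tau^2(4/5)^l\binom qk$.*

Two features of the hard instances cannot be removed.

**Proposition 7** *Suppose that Assumptions 1–3 hold, and that either (a) no two consecutive times are both change points, or (b) $\operatorname{Var}(X_a^t)=1$ for all $a$ and $t$. In each case, for every $K$, some algorithm running in time $C_{d,M,\theta}\,p^2T$ recovers $\mathbf G$ with probability at least $1-\alpha$ when $T\ge C_{d,M,\theta}\log(p/\alpha)$.*

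**Remark 8** *Condition (b) is the normalization in Assumption 1(a) of Liu, Zhang and Liu (2021). It is mild when the regimes are long enough to estimate the variances. With frequent changes, and under Hypothesis P, it separates quadratic time from nearly exhaustive search.*

#### 3.2.3 Change point detection and estimation

Let $0=\tau_0<\tau_1<\dots<\tau_{R+1}=T$ have gaps of at least $3\Delta$, where $R\ge0$ is unknown. Let $\mathbf G^{(0)},\dots,\mathbf G^{(R)}$ be signed graphs, with consecutive ones distinct. In the *block model*, every block contained in $(\tau_j,\tau_{j+1}]$ satisfies Assumptions 1–4 with graph $\mathbf G^{(j)}$. Here $K$ is the budget per block.

**Theorem 9** *Consider the block model.*

*(a) Suppose that (4) holds with $(\Delta,\alpha/T)$ in place of $(T,\alpha)$. With probability at least $1-\alpha$, the procedure of Section 2.3 returns $R$, all the graphs, and estimates with $|\hat\tau_j-\tau_j|\le\Delta$.*

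*(b) Let $T=6\Delta$, and let the parameters be as in Theorem 4 with $\Delta$ in place of $T$. Suppose that an algorithm decides between $R=0$ and $R=1$ with probability at least $3/4$ on every sequence in the model. Then, with $O_k(pT)$ further operations, it distinguishes $\mathcal D_J$ from $\mathcal D_0$ with probability at least $2/3$.*

## 4. Conclusions

For well-conditioned models with stable edge signs and fixed degree, frequent change points cost little in sample size. Under Hypothesis P, and for large degree and small $\theta$, they cost much in computation. Up to constants, $\theta T$ change points can be handled in time quadratic in $p$, and more than that force nearly exhaustive search.

Several questions remain open. The constants on the two sides of the threshold depend differently on $d$, and a factor $\log d$ separates the exponents in Corollary 5 and Proposition 3. Our constant $C_0$ is very large, so the lower bound says nothing about small degrees. Finally, the hidden edges in our construction are active only intermittently. We have not determined the complexity when every edge has strength at least $\theta$ at every time.

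## Appendix

Appendix A adds notation and Appendix B states the lemmas. Appendix C proves the main results, and Appendix D proves the lemmas.

## Appendix A. Notations

A function $f$ on a Euclidean space is *admissible* if
$$f(\boldsymbol x)=\int e^{-\boldsymbol x^\top\mathbf B\boldsymbol x}\,\nu(d\mathbf B),$$
where $\nu$ is a finite nonnegative measure on symmetric matrices with nonnegative entries and eigenvalues in $[3,10]$. It is *full* if, in addition, $\nu$ can be chosen so that each off-diagonal entry is positive on a set of positive measure.

Admissibility is preserved by nonnegative linear combinations, by permutations of coordinates, and by tensor products $(f\otimes g)(\boldsymbol x,\boldsymbol y)=f(\boldsymbol x)g(\boldsymbol y)$. The sum of a full function and an admissible one is full. For a function on $(\mathbb R^n)^k$, $\operatorname{Sym}$ denotes its average over permutations of the $k$ groups.

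Suppose that $\boldsymbol x$ has an admissible probability density. Normalizing each Gaussian kernel shows that $\sqrt{12}\,\boldsymbol x$ follows a mixture of laws $N(\mathbf 0,\boldsymbol\Omega^{-1})$ with $\boldsymbol\Omega=\mathbf B/6$. These matrices have nonnegative entries and eigenvalues in $[1/2,2]$. If the density is full, every entry of $\boldsymbol\Omega$ has positive mean.

Finally, define the excess residual variance
$$\mathcal E_a(S)=\sigma_{aa|S}-\langle1/\omega_{aa}^t\rangle.$$
Under Assumption 1, all marginal and conditional covariance matrices have eigenvalues in $[1/M,M]$.

## Appendix B. Useful lemmas

The first two lemmas concern Algorithm 1.

**Lemma 10** *Suppose that Assumptions 1 and 4 hold and $T\ge m^2\log(p/\alpha)$. With probability at least $1-\alpha$, for all $|S|\le2s$ and $a,b\notin S$,*
$$|\hat\sigma_{ab|S}-\sigma_{ab|S}|\le\varepsilon:=CMm\sqrt{\frac{\log(p/\alpha)}T}+CM^3m^2\frac KT.$$

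**Lemma 11** *Suppose that Assumptions 1 and 2 hold, and let $a\notin S$.*

*(a) We have $\big\langle\sum_{c\notin S\cup\{a\}}(\omega^t_{ac})^2\big\rangle\le M^3\mathcal E_a(S)$.*

*(b) If $|S|=s$, some $S'$ obtained from $S$ by at most one exchange satisfies $\mathcal E_a(S')\le\{1-1/(2dM^2)\}\mathcal E_a(S)$.*

The remaining lemmas build the hard instances. Put $h(u)=(1-u^2)^3/3$ on $[-1,1]$, and
$$\phi(x)=\frac12\int_{-1}^1e^{-ux^2}du,\qquad\chi(x)=\frac12\int_{-1}^1h(u)e^{-ux^2}du.$$
Lemma 12 shows that a random edge of fixed sign can act exactly as a rank-one odd perturbation of a product.

**Lemma 12** *There is a finite nonnegative measure $\mu$ on $[-1,1]^2\times[0,1/3]$, with $\mu(w>0)>0$, such that for all real $x$ and $y$,*
$$\Gamma(x,y):=\phi(x)\phi(y)-xy\,\chi(x)\chi(y)=\int e^{-ux^2-vy^2-2wxy}\,\mu(du,dv,dw).$$

Lemma 13 supplies two building blocks. The function $D$ links two groups directly, and $P$ links them through a third group. Their $O\otimes O$ terms have opposite signs, although all precision entries are nonnegative.

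**Lemma 13** *For every $k\ge3$, there are an integer $n$ with $3\le n\le C_0\log k$ and functions $U,W,N,Z,O$ on $\mathbb R^n$ with the following properties.*

*(a) $U$ is full, and $W-U$, $N$ and $Z$ are admissible. The function $O$ is odd and $|O|\le U$.*

*(b) The ratio $\delta=\int N/\int W$ lies in $(0,1/(5k)]$.*

*(c) $D=U\otimes U-O\otimes O$ is full.*

*(d) $P=U\otimes U\otimes Z+O\otimes O\otimes(W-N)-\frac14(O\otimes U+U\otimes O)\otimes O$ is admissible.*

Lemma 14 balances these blocks so that all dependence between groups disappears when any one group is integrated out.

**Lemma 14** *Let $k\ge3$ be odd, and let $n$ be as in Lemma 13. There are a full probability density $\Phi$ on $\mathbb R^n$, a probability vector $(\pi_0,\dots,\pi_k)$, and functions $\xi_0,\dots,\xi_k$ with $\int\xi_j=0$ and $|\xi_j|\le\Phi$, such that*
$$f=\Phi^{\otimes k}+\frac12\sum_{j=0}^k\pi_j\,\xi_j^{\otimes k}\tag{6}$$
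*is a full probability density.*

## Appendix C. Proof of main results

### C.1 Proof of Theorem 2

**Proof** Since $m\le16dM^4$, condition (4) allows us to apply Lemma 10 and gives $\varepsilon<\theta/(12dM^{10})$. We may assume $\varepsilon\ge M/T$. Work on the event of that lemma.

*Step 1.* If $p-1\le s$, then $\mathcal E_a(S_a)=0$. Otherwise, by Lemma 11(b), each iteration replaces the excess $\mathcal E$ by at most $\{1-1/(2dM^2)\}\mathcal E+2\varepsilon$. The initial excess is at most $M$. Hence the final sets satisfy
$$\mathcal E_a(S_a)\le M/T+4dM^2\varepsilon\le5dM^2\varepsilon.\tag{7}$$

*Step 2.* Fix $a\ne b$. Let $S=(S_a\cup S_b)\setminus\{a,b\}$ and $A=V\setminus(S\cup\{a,b\})$. The conditional precision matrix of $(X^t_a,X^t_b)$ given $\boldsymbol X^t_S$ has off-diagonal entry $\omega^t_{ab}-r_t$, where
$$r_t=\boldsymbol\Omega_{t,aA}(\boldsymbol\Omega_{t,AA})^{-1}\boldsymbol\Omega_{t,Ab}.$$
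We have $|r_t|\le M|\boldsymbol\Omega_{t,aA}||\boldsymbol\Omega_{t,bA}|$, and $A$ is disjoint from $S_a\cup S_b$. The Cauchy–Schwarz inequality, Lemma 11(a) and (7) give $\langle|r_t|\rangle\le5dM^6\varepsilon$.

Inverting this $2\times2$ matrix gives $\sigma_{ab|S}=-\langle\lambda_t(\omega_{ab}^t-r_t)\rangle$, where $\lambda_t\in[M^{-2},M^2]$ is the determinant of the conditional covariance matrix. Therefore
$$\big|\hat\sigma_{ab|S}+\langle\lambda_t\omega^t_{ab}\rangle\big|\le6dM^8\varepsilon<\theta/(2M^2).$$
For a non-edge, $\langle\lambda_t\omega^t_{ab}\rangle=0$. For an edge, Assumptions 2 and 3 give $g_{ab}\langle\lambda_t\omega^t_{ab}\rangle\ge\theta/M^2$. Thus $\hat{\mathbf G}=\mathbf G$.

One evaluation of (2) costs $O(Tm^2)$, and there are $O(p^2sdM^2\log T)$ evaluations. ∎

### C.2 Proof of Proposition 3

**Proof** Let $|A|\le2d+1$. We have $\mathbb E\cos(\boldsymbol u^\top\boldsymbol X^t_A)=\exp(-\boldsymbol u^\top\boldsymbol\Sigma_{t,AA}\boldsymbol u/2)$. Hence the mean of (3) differs from
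$$\kappa_{ab}(A)=\big\langle(\det\boldsymbol\Sigma_{t,AA})^{-1/2}\,[(\boldsymbol\Sigma_{t,AA})^{-1}]_{ab}\big\rangle$$
by at most
$$\int_{|\boldsymbol u|>L}|\boldsymbol u|^2e^{-|\boldsymbol u|^2/(2M)}d\boldsymbol u=O_{d,M}\big(e^{-L^2/(4M)}\big).$$
The choice of $L\ge1$ makes this less than $\vartheta/2$. The summands of (3) are independent and bounded by $L^{2d+3}$. By Hoeffding's inequality and a union bound over $O_d(p^{2d+1})$ statistics, all errors $|\hat\kappa_{ab}(A)-\kappa_{ab}(A)|$ are less than $\vartheta$ with probability at least $1-\alpha$.

If $A\supseteq\{a\}\cup\mathrm{NE}_a$, the Schur complement formula gives
$$[(\boldsymbol\Sigma_{t,AA})^{-1}]_{ab}=\omega^t_{ab}.\tag{8}$$
In that case $\kappa_{ab}(A)=0$ for a non-edge, and $g_{ab}\kappa_{ab}(A)\ge2\vartheta$ for an edge. So $\mathrm{NE}_a$ is accepted. A set that omits a neighbor is rejected on taking $B=\mathrm{NE}_a$. The smallest accepted set is therefore $\mathrm{NE}_a$, and its signs are correct. ∎

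### C.3 Proof of Theorem 4

**Proof** Use the objects of Lemma 14. Form $q$ groups of $n$ nodes. The remaining nodes receive independent standard normal values throughout.

*Step 1: one observation.* Given $\boldsymbol y\in\{\pm1\}^q$, draw $j$ with probability $\pi_j$. Then draw $\boldsymbol x_1,\dots,\boldsymbol x_q$ independently, with $\boldsymbol x_i$ having density $\Phi+y_i\xi_j$. These are probability densities, and they belong to a fixed finite list. Output $\sqrt{12}(\boldsymbol x_1,\dots,\boldsymbol x_q)$. This map does not use $J$.

Under $\mathcal D_J$, the mean of $\prod_{i\in I}y_i$ is $1$ for $I=\emptyset$, $1/2$ for $I=J$, and $0$ otherwise. Expanding $\prod_i\{\Phi(\boldsymbol x_i)+y_i\xi_j(\boldsymbol x_i)\}$ shows that the joint density of the $\boldsymbol x_i$ is exactly
$$f_J(\boldsymbol x)=f\big((\boldsymbol x_i)_{i\in J}\big)\prod_{i\notin J}\Phi(\boldsymbol x_i).\tag{9}$$
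Under $\mathcal D_0$, it is $f_0=\Phi^{\otimes q}$.

Let $\mathbf G_0$ be the union of the cliques on the $q$ groups, with all signs positive. Let $\mathbf G_J$ be obtained by merging the groups in $J$ into one clique. Its degree is $nk-1$.

By Appendix A, the output under $\mathcal D_J$ is a mixture of centered Gaussians whose precision matrices satisfy Assumptions 1 and 2 with $M=2$ and graph $\mathbf G_J$. The same holds under $\mathcal D_0$ with $\mathbf G_0$. Since $f$ and $\Phi$ are full, every edge weight has mean at least $2\theta_k$, for some $\theta_k\in(0,1]$ depending only on $k$.

*Step 2: the sequence.* Let $T_0=\lceil\theta T/\theta_k\rceil\le T$. Produce $\boldsymbol X^1,\dots,\boldsymbol X^{T_0}$ from independent samples by Step 1, and draw the other observations from $N(\mathbf 0,\mathbf I)$. Call the resulting laws $\mathbb P_J$ and $\mathbb P_0$.

Each is the law of model (1) with $\boldsymbol\Omega_1,\dots,\boldsymbol\Omega_{T_0}$ drawn independently from the mixing law, and $\boldsymbol\Omega_t=\mathbf I$ afterwards. There are at most $T_0\le K$ change points.

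Edge weights lie in $[0,2]$. By Hoeffding's inequality, a given edge has total weight below $T_0\theta_k$ with probability at most
$$e^{-T_0\theta_k^2/2}\le e^{-T\theta^2/2}\le p^{-4}.$$
Since $T_0\theta_k\ge T\theta$, Assumption 3 holds with probability at least $1-p^{-2}$.

*Step 3: decoding.* Condition on the sequence of precision matrices and then average. The given algorithm returns the edges of $\mathbf G_J$ with probability at least $\frac34(1-p^{-2})\ge\frac23$. The groups that have an edge to another group are exactly those in $J$. ∎

### C.4 Proof of Theorem 6

**Proof** Any $k-1$ nodes miss some group in $J$. Integrating that group out of (9) removes the second term of (6). The rows are independent, so (a) follows.

For (b) we use the orthogonality argument of Blum et al. (1994). Let $\varrho_J=f_J/f_0-1$. Then $|\varrho_J|\le1/2$, and $\varrho_J$ has $\Phi$-mean zero in each group of $J$. Hence $\mathbb E_0\varrho_J\varrho_{J'}=0$ for $J\neq J'$.

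Let $L_J$ be the likelihood ratio of the observations used by a query. By independence, the functions $L_J-1$ are orthogonal under $\mathbb P_0$, with squared norms at most $(5/4)^l$. By Bessel's inequality, the null expectation of the query is an invalid answer for at most $(5/4)^l\tau^{-2}$ sets $J$.

Let the oracle return the null expectation whenever that answer is valid. Fix the random seed, and consider the run in which all queries, at most $Q$ in number, receive null answers. This is the actual run for all but $Q(5/4)^l\tau^{-2}$ sets $J$, and its output is correct for at most one set. Averaging over the seed gives
$$\tfrac34\tbinom qk\le Q(5/4)^l\tau^{-2}+1.$$
Since $\binom qk\ge4$, the bound follows. ∎

### C.5 Proof of Proposition 7

**Proof** *Step 1: squared correlations.* Fix $a\ne b$, and let $\rho_t$ be their correlation at time $t$.

In case (a), put $Y_t=\operatorname{sign}(X_a^tX_b^t)$, which has mean $e_t=(2/\pi)\arcsin\rho_t$. We use a lag correction like the one in Hao et al. (2021):
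$$\mathbb E(Y_{t-1}Y_t+Y_tY_{t+1}-Y_{t-1}Y_{t+1})=e_t^2+(e_t-e_{t-1})(e_{t+1}-e_t)=e_t^2.$$
In case (b),
$$\mathbb E(\cos X^t_a\cos X^t_b-e^{-1})=e^{-1}(\cosh\rho_t-1).$$
In both cases the right side lies in $[\rho_t^2/6,\rho_t^2]$. Let $w_{ab}$ be its time average, and let $\hat w_{ab}$ be the average of the corresponding bounded statistics.

Put $\epsilon=\theta^2/(20d^2M^6)$. Apply Hoeffding's inequality to each residue class of $t$ modulo $3$, noting that the end points contribute $O(1/T)$. With probability at least $1-\alpha/2$, all errors $|\hat w_{ab}-w_{ab}|$ are at most $\epsilon$.

Join $a$ and $b$ in a screening graph if $\hat w_{ab}\ge2\epsilon$. The squared correlations in a row sum to at most $M^4$, so this graph has degree at most $M^4/\epsilon$ on that event. The algorithm stops if the degree is larger. Unjoined pairs have $\langle\rho_t^2\rangle\le18\epsilon$.

*Step 2: neighborhoods are connected.* Let $A=\{a\}\cup\mathrm{NE}_a$. Suppose that $A$ splits into $A_1\ni a$ and $A_2\ni b$ with no screening edge between them. Compare $\boldsymbol\Sigma_{t,AA}$ with its block diagonal part. By (8) and the identity $\mathbf A^{-1}-\mathbf B^{-1}=\mathbf A^{-1}(\mathbf B-\mathbf A)\mathbf B^{-1}$,
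$$|\omega_{ab}^t|\le M^2\|\boldsymbol\Sigma_{t,A_1A_2}\|.$$
The last block has at most $d^2$ entries. Bounding its norm by the Frobenius norm gives $\langle|\omega^t_{ab}|\rangle\le M^3d\sqrt{18\epsilon}<\theta$, which contradicts Assumption 3.

Thus $\mathrm{NE}_a$ lies within distance $d$ of $a$ in the screening graph. That ball has size $O_{d,M,\theta}(1)$. Run Algorithm 2 with its candidate sets restricted to the ball. The event in Section C.2 is uniform over all sets, so that proof applies with $\alpha/2$. ∎

### C.6 Proof of Theorem 9

**Proof** (a) Call a block clean if it lies within one regime $(\tau_j,\tau_{j+1}]$. By Theorem 2 and a union bound, all clean blocks return their true graphs with probability at least $1-\alpha$.

Of two adjacent blocks, at least one is clean. So each confirmed index carries the graph of a regime containing one of its two blocks. Every regime contains two adjacent clean blocks. Hence the confirmed graphs, with consecutive repetitions removed, are $\mathbf G^{(0)},\dots,\mathbf G^{(R)}$.

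For $j\ge1$, let $i_j$ be the first clean block of regime $j$, so that $\tau_j\le(i_j-1)\Delta<\tau_j+\Delta$. The first confirmed index of that regime is $i_j-1$ or $i_j$. In both cases $|\hat\tau_j-\tau_j|\le\Delta$.

(b) Build each of the six blocks as in Section C.3. Use fresh uniform bits for the first three blocks and the input samples for the last three. With probability at least $1-6p^{-2}$, the sequence belongs to the block model. It then has $R=0$ under $\mathcal D_0$ and $R=1$ under $\mathcal D_J$. Since $p\ge12$, the answer is correct with probability at least $\frac34(1-6p^{-2})\ge\frac23$. ∎

## Appendix D. Proof of useful lemmas

### D.1 Proof of Lemma 10

**Proof** Let $Y_I$ be the summand of (2). Since $m-|S|\ge m/2$,
$$|Y_I|\le(|\boldsymbol X_{I,a}|^2+|\boldsymbol X_{I,b}|^2)/m.$$
The $Y_I$ are therefore independent with sub-exponential norms at most $CM$. There are at most $p^{Cs}$ triples $(a,b,S)$. Bernstein's inequality and a union bound control all deviations from the mean by the first term of $\varepsilon$.

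For the bias, fix $t\in I$. Let $\mathsf P$ be the law of the window on the nodes $S\cup\{a,b\}$. Let $\mathsf P'$ be its law when all $m$ observations have covariance $\boldsymbol\Sigma_t$. Conditioning on the columns in $S$ gives
$$\mathbb E_{\mathsf P'}Y_I=\operatorname{Cov}(X_a^t,X_b^t\mid\boldsymbol X_S^t).$$

Let $v_I$ be the sum of $\|\boldsymbol\Sigma_{u+1}-\boldsymbol\Sigma_u\|$ over $u,u+1\in I$. The symmetrized Kullback–Leibler divergence between $N(\mathbf 0,\mathbf A)$ and $N(\mathbf 0,\mathbf B)$ is $\frac12\operatorname{tr}\{(\mathbf A-\mathbf B)(\mathbf B^{-1}-\mathbf A^{-1})\}$. There are $m$ observations of dimension at most $m$, so $\mathrm{KL}(\mathsf P,\mathsf P')\le m^2M^2v_I^2$.

The squared Hellinger distance is at most this divergence. The Cauchy–Schwarz inequality then gives
$$|\mathbb E_{\mathsf P}Y_I-\mathbb E_{\mathsf P'}Y_I|\le mMv_I\,(2\mathbb E_{\mathsf P}Y_I^2+2\mathbb E_{\mathsf P'}Y_I^2)^{1/2}\le CmM^2v_I.$$
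Average over $t\in I$ and over the windows, and use $\sum_Iv_I\le MK$. This gives the second term of $\varepsilon$. The fewer than $m$ unused observations change the target by at most $2Mm/T$, which the first term absorbs. ∎

### D.2 Proof of Lemma 11

**Proof** At time $t$, let $\boldsymbol\beta$ be the coefficients of the regression of $X_a^t$ on all other nodes, so that $\beta_c=-\omega^t_{ac}/\omega^t_{aa}$. Let $\boldsymbol\beta^S$ be the coefficients of the regression on $S$. Extend both by zeros, and put $\boldsymbol v=\boldsymbol\beta-\boldsymbol\beta^S$. The excess variance at time $t$ is
$$e_t(S)=\boldsymbol v^\top\boldsymbol\Sigma_t\boldsymbol v\ge|\boldsymbol v|^2/M,$$
and $\mathcal E_a(S)=\langle e_t(S)\rangle$. Part (a) follows because $v_c=\beta_c$ outside $S$ and $\omega^t_{aa}\le M$.

For (b), we may assume $\mathrm{NE}_a\not\subseteq S$, since otherwise $\mathcal E_a(S)=0$. Adding a node $b$ reduces $e_t$ by at least $(\boldsymbol\Sigma_t\boldsymbol v)_b^2/M$. The normal equations give $(\boldsymbol\Sigma_t\boldsymbol v)_S=\mathbf 0$, so
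$$e_t(S)=\sum_{b\in\mathrm{NE}_a\setminus S}v_b(\boldsymbol\Sigma_t\boldsymbol v)_b\le\sqrt{Me_t(S)}\;\big|(\boldsymbol\Sigma_t\boldsymbol v)_{\mathrm{NE}_a\setminus S}\big|.$$
The reductions for $b\in\mathrm{NE}_a\setminus S$ thus sum to at least $e_t(S)/M^2$. After averaging over time, some $S^+=S\cup\{b\}$ satisfies $\mathcal E_a(S^+)\le\{1-1/(dM^2)\}\mathcal E_a(S)$.

Removing $c$ from $S^+$ increases $e_t$ by at most $M(\beta_c^{S^+})^2$. For $c\notin\mathrm{NE}_a$ we have $\beta_c=0$, so the increases for these nodes sum to at most $M^2e_t(S^+)$. There are at least $s-d\ge2dM^4$ such nodes. Removing a suitable one multiplies $\mathcal E_a$ by at most $1+1/(2dM^2)$. The product of the two factors is at most $1-1/(2dM^2)$. ∎

### D.3 Proof of Lemma 12

**Proof** Subscripts denote partial derivatives. The kernel $E=\exp(-ux^2-vy^2-2wxy)$ satisfies the wave equation $E_{ww}=4E_{uv}$, a relative of the classical identity of Plackett (1954). We integrate by parts against a compactly supported subsolution.

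For $w\ge0$, put
$$A=(1-u^2-3w)_+,\qquad B=(1-v^2-3w)_+,\qquad\Lambda=A^3B^3.$$
The function $\Lambda$ is twice continuously differentiable and is supported in $[-1,1]^2\times[0,1/3]$. Direct differentiation gives
$$\Lambda_{ww}-4\Lambda_{uv}=54(AB^3+A^3B)+(162-144uv)A^2B^2\ge18A^2B^2.$$
Integrate by parts twice. The interior terms cancel by the wave equation, and we are left with
$$\int_{w>0}E\,(\Lambda_{ww}-4\Lambda_{uv})=\int_{[-1,1]^2}e^{-ux^2-vy^2}\big(-\Lambda_w-2xy\Lambda\big)\big|_{w=0}\,du\,dv.$$

At $w=0$ we have $\Lambda=9h(u)h(v)$ and $-\Lambda_w=9(A^2B^3+A^3B^2)\le18$. Let $72\mu$ be the sum of two measures. The first has density $\Lambda_{ww}-4\Lambda_{uv}$ on $\{w>0\}$. The second has density $18+\Lambda_w$ on $[-1,1]^2\times\{0\}$. Both are nonnegative and the first is nonzero. Finally,
$$72\int E\,d\mu=72\,\phi(x)\phi(y)-72\,xy\,\chi(x)\chi(y).\qquad∎$$

### D.4 Proof of Lemma 13

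**Proof** *Step 1: constants.* Let $(u,v)$ have density proportional to $h(v)(6+u+v)^{-1/2}$ on $[-1,1]^2$, and let $m_1$ be the mean of $h'(u)$. Integration by parts gives
$$\int_{-1}^1h'(u)(6+u+v)^{-1/2}du=\frac12\int_{-1}^1h(u)(6+u+v)^{-3/2}du>0,$$
so $m_1>0$. Let $m_2=\frac12\int_{-1}^1h>0$. Note that $0\le h\le1$ and $|h'|\le1$. For an integer $r\ge2$ to be chosen, set
$$\gamma_0=\frac4{m_1m_2},\qquad n=\lceil32\gamma_0^2\rceil r,\qquad\gamma=\frac{\gamma_0}n,\qquad\lambda=4\gamma.$$
Then $\gamma_0$ is an absolute constant and $2r\lambda^2n\le1$.

*Step 2: the functions.* For $\boldsymbol x\in\mathbb R^n$, put $\ell=\ell(\boldsymbol x)=\lambda\sum_ix_i$ and
$$R=e^{-6|\boldsymbol x|^2-r\ell^2}\phi(\ell)^{r-1}\prod_{i=1}^n\chi(x_i)\phi(x_i),\qquad R_i=\frac{\chi(\ell)R}{\chi(x_i)\phi(x_i)}.$$
Define
$$U=\phi(\ell)R,\quad O=\ell\chi(\ell)R,\quad Z=\gamma\sum_i\phi(x_i)^2R_i,\quad H=\sum_ix_i^2\chi(x_i)^2R_i.$$
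The function $O$ is odd. Since $\Gamma(x,x)\ge0$, we have $|x|\chi(x)\le\phi(x)$, and so $|O|\le U$.

Writing each $\phi$ and $\chi$ as its integral expresses $U$ and $Z$ as nonnegative mixtures of kernels
$$\exp\Big(-\sum_it_ix_i^2-t_0\ell^2\Big),\qquad t_1,\dots,t_n\in[4,8],\quad t_0\in[0,2r].\tag{10}$$
The corresponding matrices have nonnegative entries and eigenvalues in $[4,9]$. In the mixture for $U$, we have $t_0>0$ almost everywhere, so $U$ is full.

*Step 3: direct and indirect links.* Set
$$D(\boldsymbol x,\boldsymbol y)=\Gamma(\ell(\boldsymbol x),\ell(\boldsymbol y))R(\boldsymbol x)R(\boldsymbol y),$$
$$P(\boldsymbol x,\boldsymbol y,\boldsymbol z)=\gamma\sum_i\Gamma(\ell(\boldsymbol x),z_i)\,\Gamma(\ell(\boldsymbol y),z_i)\,R(\boldsymbol x)R(\boldsymbol y)R_i(\boldsymbol z).$$
By Lemma 12, both are nonnegative mixtures of Gaussian kernels whose within-group parts have the form (10). The cross terms are $2w\ell(\boldsymbol x)\ell(\boldsymbol y)$ for $D$, and $2w\ell(\boldsymbol x)z_i+2w'\ell(\boldsymbol y)z_i$ for $P$, with $w,w'\in[0,1/3]$.

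These cross terms have nonnegative coefficients. Since $|\ell(\boldsymbol x)|\le|\boldsymbol x|$, their matrices have norm at most $2/3$. Hence $D$ and $P$ are admissible. As $\mu(w>0)>0$ and $t_0>0$ almost everywhere, $D$ is full.

Expanding $\Gamma$ gives $D=U\otimes U-O\otimes O$. For $P$, we use the identity
$$\sum_iz_i\chi(z_i)\phi(z_i)R_i(\boldsymbol z)=\chi(\ell(\boldsymbol z))R(\boldsymbol z)\sum_iz_i=O(\boldsymbol z)/\lambda.$$
Since $\gamma/\lambda=1/4$, it gives
$$P=U\otimes U\otimes Z+O\otimes O\otimes\gamma H-\tfrac14(O\otimes U+U\otimes O)\otimes O.$$
It remains to write $\gamma H=W-N$ so that (a) and (b) hold.

*Step 4: splitting $H$.* Let $\mathsf E$ denote expectation over independent uniform variables $u_i,v_i$ $(i\le n)$ and $z_j$ $(j\le r)$ on $[-1,1]$. Let $g(\boldsymbol x)$ be $\prod_ih(v_i)$ times the kernel (10), with $t_i=6+u_i+v_i$ and $t_0=r+\sum_jz_j$. Then $U=\mathsf Eg$.

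Integration by parts gives $x^2\chi(x)=\frac12\int_{-1}^1h'(u)e^{-ux^2}du$. The $i$th term of $H$ is obtained from $U$ by replacing $\phi(x_i)$ with $x_i^2\chi(x_i)$, and any one factor $\phi(\ell)$ with $\chi(\ell)$. Averaging over the choice of that factor yields
$$H=\mathsf E[Yg],\qquad Y=\Big(\sum_{i=1}^nh'(u_i)\Big)\Big(\frac1r\sum_{j=1}^rh(z_j)\Big).$$
Define
$$W=\mathsf E[\max(1,\gamma Y)\,g],\qquad N=\mathsf E[(1-\gamma Y)_+\,g].$$
Then $W-N=\gamma H$, and $W-U$ and $N$ are admissible. Also $N\neq0$, because $Y<0$ with positive probability.

*Step 5: the mass of $N$.* Let $\mathsf Q$ be the law of the auxiliary variables with density proportional to $\int g(\boldsymbol x)\,d\boldsymbol x$. By the matrix determinant lemma, this density is proportional to
$$\prod_{i=1}^nh(v_i)t_i^{-1/2}\cdot\Big(1+t_0\lambda^2\sum_{i=1}^nt_i^{-1}\Big)^{-1/2}.$$
The last factor lies in $[2^{-1/2},1]$. Hence $\mathsf Q\le\sqrt2\,\mathsf Q_0$, where $\mathsf Q_0$ is the probability law obtained by omitting it.

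Under $\mathsf Q_0$, the $h'(u_i)$ are independent with mean $m_1$, and the $h(z_j)$ are independent with mean $m_2$. If both sample means are at least half their expectations, then $\gamma Y\ge1$. Since $n\ge r$, Hoeffding's inequality gives $\mathsf Q(\gamma Y<1)\le Ce^{-cr}$. As $|\gamma Y|\le\gamma_0$,
$$\delta\le\frac{\int N}{\int U}=\mathbb E_{\mathsf Q}(1-\gamma Y)_+\le C(1+\gamma_0)e^{-cr}.$$
Taking $r=\lceil C'\log k\rceil$ with a large absolute constant $C'$ gives $\delta\le1/(5k)$ and $3\le n\le C_0\log k$. ∎

### D.5 Proof of Lemma 14

**Proof** Use the functions of Lemma 13. Put $\Psi=W+N+Z$, $\zeta=N-\delta W$ and
$$F=-\operatorname{Sym}\big[O\otimes O\otimes\zeta^{\otimes(k-2)}\big].$$
Both $O$ and $\zeta$ integrate to zero and are bounded in absolute value by $\Psi$. The first two steps show that $A\Psi^{\otimes k}+F$ is full for all large $A$.

*Step 1: a cone.* Let $\mathcal K$ consist of the functions $g$ on $(\mathbb R^n)^k$ such that $A\Psi^{\otimes k}+g$ is admissible for some $A\ge0$. This is a convex cone. It is closed under $\operatorname{Sym}$ and contains every admissible function.

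If $E_1,\dots,E_k$ belong to $\{U,W,N,Z,W-U\}$, then each $\Psi-E_i$ is admissible. Expanding $\Psi^{\otimes k}=\bigotimes_i\{E_i+(\Psi-E_i)\}$ shows that
$$-E_1\otimes\dots\otimes E_k\in\mathcal K.\tag{11}$$
Combining (11) with Lemma 13(c), we obtain
$$-O\otimes O\otimes E_3\otimes\dots\otimes E_k\in\mathcal K.\tag{12}$$

For $0\le j\le k-2$, define
$$F_j=\operatorname{Sym}\big[O\otimes O\otimes W^{\otimes j}\otimes N^{\otimes(k-2-j)}\big].$$
By (12), $-F_j\in\mathcal K$.

For $j\le k-3$, let $E=W^{\otimes j}\otimes N^{\otimes(k-3-j)}$. Symmetrize the admissible function $P\otimes E$, and remove its first term by (11). This gives
$$F_{j+1}-F_j-\tfrac12\operatorname{Sym}[O\otimes O\otimes U\otimes E]\in\mathcal K.$$
By (12), we may add $-\frac12\operatorname{Sym}[O\otimes O\otimes(W-U)\otimes E]$. Hence $\frac12F_{j+1}-F_j\in\mathcal K$. Multiplying by $2^{-j}$ and telescoping gives
$$2^{-j}F_j-F_0\in\mathcal K,\qquad0\le j\le k-2.\tag{13}$$

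*Step 2: exact cancellation.* By the binomial theorem, $F=-\sum_j\binom{k-2}j(-\delta)^jF_j$. Let
$$\eta=\sum_{j\text{ odd}}\binom{k-2}j(2\delta)^j\le e^{2k\delta}-1\le e^{2/5}-1<\frac12.$$
Then
$$F+\frac12F_0=\sum_{j\text{ odd}}\binom{k-2}j(2\delta)^j(2^{-j}F_j-F_0)-\sum_{\substack{j\ge2\\j\text{ even}}}\binom{k-2}j\delta^jF_j-\Big(\frac12-\eta\Big)F_0.$$
By (12) and (13), the right side belongs to $\mathcal K$. Since $D=U\otimes U-O\otimes O$, one more use of (11) gives
$$F-\tfrac12\operatorname{Sym}\big[D\otimes N^{\otimes(k-2)}\big]\in\mathcal K.$$
The subtracted function is full. Indeed, $D$ is full, $N\ne0$, and any two coordinates lie within some pair of groups. Therefore $A\Psi^{\otimes k}+F$ is full for all sufficiently large $A$.

*Step 3: tensor powers.* Let $\Phi=\Psi/\int\Psi$, which is full. Since a Vandermonde matrix with distinct nodes is invertible, there are real numbers $\beta_0,\dots,\beta_k$ and $\beta_*>0$ with $\sum_j|\beta_j|=1$ and
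$$\sum_{j=0}^k\beta_j(j/k)^i=-\beta_*\mathbf 1\{i=2\},\qquad0\le i\le k.$$
Set $\pi_j=|\beta_j|$ and $\xi_j=\epsilon\operatorname{sign}(\beta_j)\{\zeta+(j/k)O\}$. Then $\int\xi_j=0$, and $|\xi_j|\le\Phi$ when $\epsilon>0$ is small. Because $k$ is odd,
$$\sum_j\pi_j\xi_j^{\otimes k}=\epsilon^k\sum_j\beta_j\{\zeta+(j/k)O\}^{\otimes k}=\epsilon^k\beta_*\binom k2F.$$
For sufficiently small $\epsilon$, Step 2 shows that (6) is full. It integrates to one because $\int\xi_j=0$. ∎
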